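# Exact Performance Limits for Estimators of the Distribution of the Lasso with Many Regressors, and Some General Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Summary:** We study how well the distribution function of the Lasso can be estimated in a Gaussian linear model with $k$ linearly independent regressors and a nonrandom penalty. Leeb and Pötscher bounded the minimax probability of an error larger than $\delta$ from below by constants that do not exceed $1/2$. We obtain the best possible bound at every fixed $\delta$. Let $\kappa$ be the standardized penalty. If $k$ and $\kappa(\log k)^{1/2}$ exceed constants depending only on $\delta$, then for every design there is an argument of the distribution function at which the minimax error probability equals $1-1/\lceil 1/(2\delta)\rceil$. This value is attained by guessing without the data. For $k\to\infty$ and $\kappa(2\log k)^{1/2}\to a\in(0,\infty)$, we determine the best bound common to all designs, except at a discrete set of $\delta$, and show that orthogonal designs attain it. For fixed $k$, a penalty of order $n^{1/2}$, and any argument, we prove the asymptotic bound $m/(m+1)$ for small $\delta$ near every parameter with $m\ge1$ zero coordinates, without orthogonality. This settles two conjectures of Leeb and Pötscher.

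## 1. Introduction and Overview

The sampling distribution of the Lasso (Tibshirani (1996)) depends on the unknown regression coefficients, so a user who wants to report it has to estimate it. Let $\hat\theta$ be the Lasso for $\theta\in\mathbb R^k$ in a Gaussian linear model, and let $F_{n,\theta}(t)=P_{n,\theta}(n^{1/2}(\hat\theta-\theta)\le t)$. Leeb and Pötscher (2002), cited below as LP, proved bounds of the form

$$\liminf_{n\to\infty}\ \inf_{\hat F_n(t)}\ \sup_{\|\theta\|<\rho n^{-1/2}}P_{n,\theta}\big(|\hat F_n(t)-F_{n,\theta}(t)|>\delta\big)\ \ge\ c_0>0. \tag{1.1}$$

For asymptotically orthogonal regressors, their Theorem 2.3 gives $c_0=1/2$. For correlated regressors, their Theorem 2.2 needs an additional positivity assumption, and its bound reaches $1/2$ only as $\delta\to0$. They conjectured that orthogonality can be dispensed with, and that the origin can be replaced by any parameter having a zero coordinate.

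Pötscher and Leeb (2009) and Pötscher and Schneider (2009) obtained the bound $1/2$ in finite samples, for any tuning and for several related estimators, in the one-dimensional problem arising from orthogonal regressors. Pötscher and Schneider (2011) allow $k$ to grow, but give no impossibility results; cf. their Remark 45. Ewald and Schneider (2020) derive formulas for $F_{n,\theta}$ under correlated designs. Choudhury and Das (2026) examine particular Gaussian and bootstrap approximations in growing dimension. We know of no earlier improvement of the constant $1/2$ for the Lasso.

There is an obvious ceiling for any improvement. Cover $[0,1]$ by $\lceil1/(2\delta)\rceil$ intervals of length $2\delta$, and report the midpoint of one chosen at random. Whatever $\theta$ is, the error exceeds $\delta$ with probability at most $1-1/\lceil1/(2\delta)\rceil$. Our main result is that this ceiling is reached. Let $\kappa$ be the penalty parameter divided by the largest norm of a regressor. If $k$ and $\kappa(\log k)^{1/2}$ are large in terms of $\delta$, then for every design of full column rank there is a $t$ with

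$$\inf_{\hat F_n(t)}\ \sup_{\theta}P_{n,\theta}\big(|\hat F_n(t)-F_{n,\theta}(t)|>\delta\big)\ =\ 1-\frac1{\lceil1/(2\delta)\rceil}, \tag{1.2}$$

where randomized estimators are admitted. For $\delta=0.01$ the value is $0.98$. Relation (1.2) is a finite-sample identity and requires no condition on correlations or eigenvalues. It persists when $\theta$ is confined to an arbitrarily small neighborhood of a suitable point. It also holds in the asymptotic framework of (1.1).

The scale $(\log k)^{-1/2}$ for $\kappa$ is the correct one. In the transition region $\kappa(2\log k)^{1/2}\to a$, the length of the unit interval in the guessing argument is replaced by an explicit number $h(a)<1$. The resulting lower bound holds for all full-rank designs. Outside a discrete set of $\delta$, orthogonal designs attain it as $k\to\infty$.

Section 2.1 contains the main theorem and a consequence for sparse models in which $k$ may exceed $n$. Section 2.2 proves sharpness. Section 2.3 returns to fixed $k$ and proves the two conjectures. The lower bounds rest on a property of jumps of multivariate distribution functions that is not specific to the Lasso; it is presented in Section 3. The proofs are in the appendices.

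As to notation, inequalities between vectors are read coordinatewise. For $D\subseteq\{1,\dots,k\}$, the vector $\mathbf 1_D$ is the indicator of $D$, and $\mathbf 1$ is the vector of ones. We write $\Phi$ and $\phi$ for the standard normal distribution function (cdf) and density, $\|\cdot\|$ for the Euclidean norm, and $\|P-P'\|_{TV}=\sup_E|P(E)-P'(E)|$. For a finite set $V\subset\mathbb R$, $N_\delta(V)$ is the largest number of elements of $V$ whose pairwise distances exceed $2\delta$. Throughout, $\delta>0$.

## 2. Performance Limits for the Estimation of the Distribution of the Lasso

Let $Y=X\theta+u$, where $u\sim N(0,I_n)$ and $X$ is a nonrandom $n\times k$ matrix with columns $x_1,\dots,x_k$. Except in Corollary 2.2, $X$ has rank $k$. For a nonrandom $\lambda_n>0$, the Lasso $\hat\theta$ minimizes

$$\|Y-X\theta\|^2+\lambda_n\sum_{j=1}^k|\theta_j|. \tag{2.1}$$

Put $Q_n=X'X/n$ and $\kappa=\lambda_n/\max_j\|x_j\|$. Thus $\kappa=n^{-1/2}\lambda_n$ if $\|x_j\|^2=n$ for all $j$. For $B\subseteq\mathbb R^k$ define

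$$M_n(\delta,t,B)=\inf_{\hat F_n(t)}\sup_{\theta\in B}P_{n,\theta}\big(|\hat F_n(t)-F_{n,\theta}(t)|>\delta\big),$$

$$M_n^*(\delta,B)=\inf_{\hat F_n}\sup_{\theta\in B}P_{n,\theta}\Big(\sup_t|\hat F_n(t)-F_{n,\theta}(t)|>\delta\Big).$$

The first infimum is over all real-valued estimators and the second over all cdf-valued estimators. Randomization is allowed in both. When $n>k$, the random guesses in our upper bounds can be generated from the least squares residuals, so the results also hold for nonrandomized estimators.

Two functions appear in the results. The first is

$$c(x)=1-1/\max\{1,\lceil x\rceil\},\qquad x\ge0.$$

The guessing argument of Section 1 gives, for all $t$ and $B$,

$$M_n(\delta,t,B)\le c(1/(2\delta)). \tag{2.2}$$

The second is

$$h(a)=\max_{L\ge0}\big\{\exp(-Le^{-a})-\exp(-L)\big\}=(1-e^{-a})\exp\Big(-\frac a{e^a-1}\Big),\qquad 0<a<\infty. \tag{2.3}$$

The maximum is attained at $L=a/(1-e^{-a})$. The number $h(a)$ is the largest mass that the standard Gumbel distribution gives to an interval of length $a$. With $h(0)=0$ and $h(\infty)=1$, the function $h$ is continuous and increasing on $[0,\infty]$.

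### 2.1 Estimating the Cdf when There Are Many Regressors

**Theorem 2.1:** *For every $\delta>0$ and $0<a<\infty$ there is an integer $k_0(a,\delta)$ with the following property. Suppose that $n\ge k\ge k_0(a,\delta)$, that $X$ has rank $k$, and that $\kappa(2\log k)^{1/2}\ge a$. Then there exist $t,\theta^\circ\in\mathbb R^k$ such that the following statements hold for every neighborhood $B$ of $\theta^\circ$, including $B=\mathbb R^k$.*

*(a) We have*
$$M_n(\delta,t,B)\ \ge\ c\big(h(a)/(2\delta)\big). \tag{2.4}$$

*(b) If $h(a)>2\delta(\lceil1/(2\delta)\rceil-1)$, which for given $\delta$ is true for all sufficiently large $a$, then*
$$M_n(\delta,t,B)=1-\frac1{\lceil1/(2\delta)\rceil}. \tag{2.5}$$

*(c) If $\delta<h(a)/2$, then $M_n^*(\delta,B)=1$.*

For large $k$, part (b) covers every fixed $\kappa>0$, as well as the customary choice of $\kappa$ proportional to $(\log k)^{1/2}$.

LP obtain the bound $1/2$ by letting an atom of the distribution cross $t$, which yields two nearly indistinguishable parameters with different values of $F_{n,\theta}(t)$. We start from their idea, but let the coordinates cross one at a time. What has to be shown is that, for every design, some jump of the cdf has height almost $h(a)$ or more and consists of many small steps. This is Lemma A.4. Its proof chooses $\theta^\circ$ by a fixed-point argument so that all events $\{\hat\theta_j\ge0\}$ have the same small probability. Gaussian isoperimetry limits the expected number of positive coefficients, and an inequality of Bellec and Zhang (2021) shows that the number of zero coefficients is concentrated. A random subset of the coordinates then has the required jump, however the regressors are correlated.

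**Remark 2.1:** The points $t$ and $\theta^\circ$ depend on $X$ and $\lambda_n$. A choice of $t$ cannot be avoided. For example, if $Q_n=I_k$ and $\kappa$ is fixed, then $F_{n,\theta}(0)\le\Phi(\kappa/2)^k$ for all $\theta$, and this value is trivially estimable for large $k$. A bound for every $t$ is given in Theorem 2.6. The constant $k_0$ can be read off from (A.5); it is large, and we have not optimized it.

The conclusion does not depend on allowing dense parameter vectors. The next result uses the irrepresentable condition of Zhao and Yu (2006) and Wainwright (2009). We write $X_K$ for the matrix of columns indexed by $K$.

**Corollary 2.2:** *For every $\delta>0$ there is an integer $s_0(\delta)$ with the following property. Let $X$ be any $n\times k$ matrix with nonzero columns, possibly with $k>n$, and let $\hat\theta$ be a measurable minimizer of (2.1). Suppose that $|K|\ge s_0(\delta)$, that $X_K$ has full column rank, and that for some $0<\eta\le1$*

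$$\|(X_K'X_K)^{-1}X_K'x_j\|_1\le1-\eta\ \ \text{for all } j\notin K,\qquad \kappa\ge2\eta^{-1}(2\log k)^{1/2}.$$

*Then (2.5) holds for some $t$, with $B=\{\theta:\theta_j=0\text{ for }j\notin K\}$.*

### 2.2 Estimating the Cdf under Orthogonal Designs, and Sharpness of the Bound

If $X'X$ is diagonal, the Lasso is coordinatewise soft-thresholding, and

$$F_{n,\theta}(t)=\prod_{j=1}^k\Phi\Big(\frac{\|x_j\|t_j}{n^{1/2}}+\frac{e_j\lambda_n}{2\|x_j\|}\Big), \tag{2.6}$$

where $e_j=1$ if $t_j+n^{1/2}\theta_j\ge0$ and $e_j=-1$ otherwise; cf. Pötscher and Leeb (2009), equation (6). Let $V(t)$ be the set of values of this product for $e\in\{-1,1\}^k$.

To describe the best bound common to all designs, put

$$\mu_k(\delta,\kappa)=\inf_{n,X}\ \sup_tM_n(\delta,t,\mathbb R^k).$$

Here the infimum is over all $n\ge k$ and all $n\times k$ matrices of rank $k$, with $\lambda_n=\kappa\max_j\|x_j\|$.

**Theorem 2.3:** *(a) If $X'X$ is diagonal, then for every $t$, every $\delta$, and every neighborhood $B$ of $-n^{-1/2}t$,*
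$$M_n(\delta,t,B)=1-1/N_\delta(V(t)).$$

*(b) Let $\kappa_k>0$ satisfy $\kappa_k(2\log k)^{1/2}\to a\in[0,\infty]$ as $k\to\infty$. If $0<a<\infty$, assume that $h(a)/(2\delta)$ is not an integer. Then*
$$\lim_{k\to\infty}\mu_k(\delta,\kappa_k)=c\big(h(a)/(2\delta)\big). \tag{2.7}$$
*For designs with $Q_n=I_k$ and $\kappa=\kappa_k$, the quantity $\sup_tM_n(\delta,t,\mathbb R^k)$ has the same limit.*

Thus $h$ cannot be replaced by a larger function in (2.4), and in the sense of (2.7) no design is asymptotically easier than an orthogonal one. For a wider class of designs we obtain a necessary and sufficient condition for uniformly consistent estimation.

**Corollary 2.4:** *Consider a sequence of full-rank designs with $k=k_n\to\infty$ and $\|x_j\|^2=n$ for all $j$. Suppose that the absolute row sums of $Q_n^{-1}$ are bounded by a constant $C$. Then $\sup_tM_n(\delta,t,\mathbb R^k)\to0$ for every $\delta>0$ if and only if $\lambda_n(n^{-1}\log k)^{1/2}\to0$.*

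### 2.3 Estimating the Cdf when the Number of Regressors Is Fixed

In this subsection we use the framework of LP: $k$ is fixed, $Q_n\to Q=(q_{ij})$ with $Q$ positive definite, and $n^{-1/2}\lambda_n\to\lambda\in(0,\infty)$. We first transfer Theorem 2.1 to the quantity in (1.1).

**Theorem 2.5:** *Let $0<a<\infty$. Suppose that $k\ge k_0(a,\delta)$ and $\lambda(2\log k)^{1/2}\ge a\max_jq_{jj}^{1/2}$. Then there are $t\in\mathbb R^k$ and $\rho<\infty$, not depending on $n$, such that (2.4) holds with $B=\{\theta:\|\theta\|<\rho n^{-1/2}\}$ for all sufficiently large $n$. Under the condition in Theorem 2.1(b), so does (2.5).*

Now let $k\ge1$ and $t\in\mathbb R^k$ be arbitrary. Fix $\theta^*$ such that $I=\{j:\theta_j^*=0\}$ has $m\ge1$ elements. With $W\sim N(0,Q)$, let $U$ minimize

$$z'Qz-2z'W+\lambda\sum_{j\in I}|z_j-t_j|+\lambda\sum_{j\notin I}\operatorname{sgn}(\theta_j^*)z_j \tag{2.8}$$

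over $z\in\mathbb R^k$. This is one of the local limits of Knight and Fu (2000). Define

$$J=P(U\le t,\ U_j=t_j\text{ for some }j\in I),\qquad J_0=\min_{j\in I}P(U_j=t_j,\ U_i<t_i\text{ for all }i\ne j).$$

**Theorem 2.6:** *Let $B_n=\{\theta:\|\theta-\theta^*\|<\rho n^{-1/2}\}$, where $\rho>(\sum_{j\in I}t_j^2)^{1/2}$. Then $J\ge mJ_0>0$, and the following statements hold.*

*(a) If $\delta<J/2$, every estimator $\hat F_n(t)$ that is consistent at $\theta^*$ satisfies*
$$\lim_{n\to\infty}\sup_{\theta\in B_n}P_{n,\theta}\big(|\hat F_n(t)-F_{n,\theta}(t)|>\delta\big)=1.$$

*(b) If $\delta<J/2$, then $\liminf_nM_n(\delta,t,B_n)\ge1/2$. If $\delta<J_0/2$, then*
$$\liminf_{n\to\infty}M_n(\delta,t,B_n)\ge\frac m{m+1}. \tag{2.9}$$

*(c) The constant in (2.9) cannot be increased in general. If $Q_n=I_k$ and the $t_j$, $j\in I$, are all equal, then $M_n(\delta,t,B_n)\le m/(m+1)$ for all $\delta$ and all sufficiently large $n$.*

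For diagonal $Q$ and $\theta^*=0$, the threshold $J/2$ is the one in Theorem 2.3 of LP. Parts (a) and (b) therefore give both of the conjectured extensions. They also remove the positivity assumption in Theorem 2.2 of LP.

## 3. Lower Bounds from the Jumps of a Distribution Function: Some General Results

The first lemma is a standard reduction to testing several hypotheses. It is the many-point counterpart of Lemma 3.2 in LP; see Guntuboyina (2011) and Esposito (2026) for more general inequalities. Estimators take values in a metric space with metric $d$, and their distances to fixed points are assumed measurable.

**Lemma 3.1:** *Let $\{P_\beta:\beta\in B\}$ be an experiment and let $\varphi(\beta)$ be the estimand.*

*(a) Suppose that $\varphi(\beta_1),\dots,\varphi(\beta_N)$ have pairwise distances larger than $2\delta$. For every $\beta_0\in B$ and every randomized estimator $\hat\varphi$,*
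$$\max_{1\le i\le N}P_{\beta_i}\big(d(\hat\varphi,\varphi(\beta_i))>\delta\big)\ge1-\frac1N-\max_{1\le i\le N}\|P_{\beta_i}-P_{\beta_0}\|_{TV}.$$

*(b) If $\varphi(B)$ is covered by $N$ closed balls of radius $\delta$, then some randomized estimator that ignores the data has error probability at most $1-1/N$ at every $\beta\in B$.*

For the remainder of this section $n$ is fixed, the model $\{P_{n,\theta}:\theta\in\mathbb R^k\}$ is arbitrary, and $\hat\theta$ is any estimator. Define $F_{n,\theta}$, $M_n$ and $M_n^*$ as before. We assume only that $\theta\mapsto P_{n,\theta}$ is continuous in total variation at a point $\theta^\circ$. In the model of Section 2 this holds at every point. Put $U_n=n^{1/2}(\hat\theta-\theta^\circ)$ and, for given $t$,

$$v(D)=P_{n,\theta^\circ}\big(U_n\le t,\ U_{n,j}<t_j\text{ for all }j\in D\big),\qquad D\subseteq\{1,\dots,k\}. \tag{3.1}$$

**Lemma 3.2:** *Let $B$ be a neighborhood of $\theta^\circ$.*

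*(a) For every $D$, we have $F_{n,\theta^\circ-\varepsilon\mathbf 1_D}(t)\to v(D)$ as $\varepsilon\downarrow0$.*

*(b) If $N$ of the numbers $v(D)$ have pairwise distances larger than $2\delta$, then $M_n(\delta,t,B)\ge1-1/N$.*

*(c) If $v(\emptyset)-v(\{1,\dots,k\})>2\delta$, then $M_n^*(\delta,B)=1$.*

The hypothesis of part (b) is satisfied when a large jump is made up of small steps.

**Corollary 3.3:** *Let $N\ge2$ and $A\subseteq\{1,\dots,k\}$. Suppose that $P_{n,\theta^\circ}(U_{n,j}=t_j)\le p$ for all $j\in A$, where $p\ge0$, and that*
$$v(\emptyset)-v(A)>(N-1)(2\delta+p).$$
*Then $N$ of the numbers $v(D)$ have pairwise distances larger than $2\delta$. Hence $M_n(\delta,t,B)\ge1-1/N$ for every neighborhood $B$ of $\theta^\circ$.*

## Appendix A: Proofs for Section 2

Write $r(y)=y-X\hat\theta(y)$ and $S(y)=2X'r(y)/\lambda_n$. The minimizer of (2.1) is characterized by

$$|S_j|\le1\ \text{ for all }j,\qquad S_j=\operatorname{sgn}(\hat\theta_j)\ \text{ if }\hat\theta_j\ne0. \tag{A.1}$$

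For $E\subseteq\{1,\dots,k\}$, let $H_E$ be the orthogonal projection onto the span of $\{x_j:j\in E\}$, and put $H=H_{\{1,\dots,k\}}$. The facts in the first lemma are well known; for part (c), cf. Zou, Hastie, and Tibshirani (2007).

**Lemma A.1:** *(a) For fixed $X$ and $\lambda_n$, the error $\hat\theta-\theta$ is bounded in $P_{n,\theta}$-probability uniformly in $\theta\in\mathbb R^k$.*

*(b) For all $y,\tilde y$, we have $\|r(y)-r(\tilde y)\|\le\|y-\tilde y\|$.*

*(c) For Lebesgue-almost all $y$, the map $r$ is differentiable at $y$ with Jacobian $I_n-H_E$, where $E=\{j:\hat\theta_j(y)\ne0\}$.*

**Proof:** (a) By the definition of $S$,

$$\hat\theta-\theta=(X'X)^{-1}(X'u-\lambda_nS/2), \tag{A.2}$$

and $S$ is bounded.

(b) Let $\Delta$ denote the difference between values at $y$ and $\tilde y$. By (A.1), $(X\Delta\hat\theta)'\Delta r=(\lambda_n/2)(\Delta\hat\theta)'\Delta S\ge0$. Hence $\|\Delta y\|^2=\|X\Delta\hat\theta+\Delta r\|^2\ge\|\Delta r\|^2$.

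(c) The set of $y$ on which $\hat\theta(y)$ has a given sign vector $s$ is convex, because (A.1) is preserved under convex combinations of pairs $(y,\hat\theta(y))$ with these signs. On that set,

$$r(y)=(I_n-H_E)y+(\lambda_n/2)X_E(X_E'X_E)^{-1}s_E,$$

with $r(y)=y$ if $E$ is empty. There are finitely many such sets, and the boundary of a convex set is a null set. ∎

Let $N_0$ and $N_+$ be the numbers of zero and of positive coordinates of $\hat\theta$. We use the following result of Bellec and Zhang (2021; Theorem 2.2 in the arXiv version). If $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz and $u\sim N(0,I_n)$, then

$$\operatorname{Var}(\operatorname{div}f(u))\le\mathbb E\operatorname{tr}\big((\nabla f(u))^2\big)+\mathbb E\|(\nabla f(u))u\|^2. \tag{A.3}$$

They apply it to the number of nonzero Lasso coefficients. The next lemma is the corresponding bound in terms of the zero coefficients.

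**Lemma A.2:** *Under every $P_{n,\theta}$,*
$$\operatorname{Var}(N_0)\le4+(1+2\log2+4\log k)\,\mathbb EN_0.$$

**Proof:** For $T\subseteq\{1,\dots,k\}$, the matrix $\Pi_T=H-H_{T^c}$ is an orthogonal projection of rank $|T|$. Let $\hat T=\{j:\hat\theta_j=0\}$ and $f(u)=Hr(X\theta+u)$. By Lemma A.1, $f$ is Lipschitz and has Jacobian $\Pi_{\hat T}$ almost everywhere. Thus $\operatorname{div}f=N_0$, and (A.3) gives

$$\operatorname{Var}(N_0)\le\mathbb EN_0+\mathbb E\|\Pi_{\hat T}u\|^2.$$

For fixed $T$, the variable $\|\Pi_Tu\|^2$ is chi-square with $|T|$ degrees of freedom, so $\mathbb E\exp(\|\Pi_Tu\|^2/4)=2^{|T|/2}$. Apply Jensen's inequality and bound the term belonging to $\hat T$ by the sum over all $T$:

$$\mathbb E\Big[\tfrac14\|\Pi_{\hat T}u\|^2-N_0\log(2^{1/2}k)\Big]\le\log\sum_T2^{|T|/2}(2^{1/2}k)^{-|T|}=k\log(1+1/k)\le1.$$

The two displays together prove the claim. ∎

**Lemma A.3:** *If $P_{n,\theta}(\hat\theta_j\ge0)=p\in(0,1/2)$ and $\tau=\Phi^{-1}(1-p)$, then $P_{n,\theta}(\hat\theta_j>0)\le pe^{-\kappa\tau}$.*

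**Proof:** If $\hat\theta_j(y)>0$ and $\hat\theta_j(\tilde y)<0$, then (A.1) and Lemma A.1(b) give

$$\lambda_n=x_j'(r(y)-r(\tilde y))\le\|x_j\|\,\|y-\tilde y\|.$$

Hence the sets $\{\hat\theta_j>0\}$ and $\{\hat\theta_j<0\}$ are at distance at least $\kappa$. The second has probability $\Phi(\tau)$. By the Gaussian isoperimetric inequality (Borell (1975), Sudakov and Tsirelson (1978)), the open $\kappa$-neighborhood of a Borel set of $N(X\theta,I_n)$-measure $\Phi(\tau)$ has measure at least $\Phi(\tau+\kappa)$. Therefore

$$P_{n,\theta}(\hat\theta_j>0)\le1-\Phi(\tau+\kappa)=\int_\tau^\infty\phi(x)e^{-\kappa x-\kappa^2/2}\,dx\le pe^{-\kappa\tau}.\qquad∎$$

**Lemma A.4:** *Let $1/k\le p<1/2$ and $0<b\le\kappa\Phi^{-1}(1-p)$. There exist $\theta^\circ\in\mathbb R^k$ and $A\subseteq\{1,\dots,k\}$ such that $P_{n,\theta^\circ}(\hat\theta_j=0)\le p$ for all $j$, and*

$$P_{n,\theta^\circ}(\hat\theta_j\le0\ \forall j\in A)-P_{n,\theta^\circ}(\hat\theta_j<0\ \forall j\in A)\ \ge\ h(b)-(1+b)\Big(\frac{10\log k}{kp}\Big)^{1/2}. \tag{A.4}$$

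**Proof:** We first choose $\theta^\circ$. The functions $g_j(\theta)=P_{n,\theta}(\hat\theta_j\ge0)-p$ are continuous, since the model is continuous in total variation. By Lemma A.1(a), for $R$ large enough, $g_j<0$ on the face $\theta_j=-R$ of $[-R,R]^k$ and $g_j>0$ on the face $\theta_j=R$, for every $j$. The Poincaré–Miranda theorem (Miranda (1940)) states that continuous functions with these boundary signs have a common zero. Let $\theta^\circ$ be such a zero. Then

$$P_{n,\theta^\circ}(\hat\theta_j\ge0)=p\qquad\text{for all }j,$$

which gives the first assertion. All moments below are computed under $P_{n,\theta^\circ}$.

Put $q=e^{-b}$. We have $\mathbb E(N_0+N_+)=kp$, and Lemma A.3 yields

$$\mathbb EN_+\le qkp,\qquad(1-q)kp\le\mathbb EN_0\le kp.$$

The assumptions imply $kp\ge1$ and $k\ge3$. Since $5+2\log2\le6\log3$, Lemma A.2 gives $\operatorname{Var}(N_0)\le10\,kp\log k$.

Now let $L=b/(1-q)$ and $w=L/(kp)$. Note that $L\le1+b$, because $1+b\le e^b$. Choose $A$ at random, independently of $Y$, by omitting each index independently with probability $e^{-w}$. Given $Y$, the probability that $\hat\theta_j\le0$ for all $j\in A$ is $e^{-wN_+}$. The probability that $\hat\theta_j<0$ for all $j\in A$ is $e^{-w(N_++N_0)}$. The average over $A$ of the left-hand side of (A.4) is consequently

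$$\begin{aligned}
\mathbb E\big[e^{-wN_+}(1-e^{-wN_0})\big]
&\ge(1-e^{-w\mathbb EN_0})\,\mathbb Ee^{-wN_+}-w\,\mathbb E|N_0-\mathbb EN_0|\\
&\ge(1-e^{-L(1-q)})\,e^{-Lq}-L\Big(\frac{10\log k}{kp}\Big)^{1/2}.
\end{aligned}$$

The first step uses $e^{-wN_+}\le1$ and the fact that $x\mapsto e^{-wx}$ is $w$-Lipschitz on $[0,\infty)$. The second uses Jensen's inequality and the moment bounds above. The first term in the last line is $e^{-Lq}-e^{-L}=h(b)$, by (2.3). Some set $A$ attains at least the average. ∎

**Proof of Theorem 2.1:** Let $N=\lceil h(a)/(2\delta)\rceil$. Under the condition in (b), $N=\lceil1/(2\delta)\rceil$, so (b) follows from (a) and (2.2). If $N=1$, then (a) is trivial and (c) is vacuous. Assume $N\ge2$.

Put $p_k=(\log k)^2/k$ and $b_k=a\,\Phi^{-1}(1-p_k)/(2\log k)^{1/2}$. Since $\Phi^{-1}(1-p)\sim(2\log(1/p))^{1/2}$ as $p\to0$, we have $b_k\to a$. Also $2\delta(N-1)<h(a)$. Hence there is a $k_0(a,\delta)$ such that all $k\ge k_0(a,\delta)$ satisfy $1/k\le p_k<1/2$ and

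$$h(b_k)-(1+b_k)(10/\log k)^{1/2}>(N-1)(2\delta+p_k). \tag{A.5}$$

The assumption on $\kappa$ gives $b_k\le\kappa\Phi^{-1}(1-p_k)$. Take $\theta^\circ$ and $A$ from Lemma A.4 with $p=p_k$ and $b=b_k$.

For $j\in A$ set $t_j=-n^{1/2}\theta_j^\circ$, so that $U_{n,j}-t_j=n^{1/2}\hat\theta_j$. As the remaining coordinates of $t$ tend to $+\infty$, the difference $v(\emptyset)-v(A)$ converges to the left-hand side of (A.4). We can therefore fix finite values $t_j>-n^{1/2}\theta_j^\circ$, $j\notin A$, for which

$$v(\emptyset)-v(A)>(N-1)(2\delta+p_k).$$

Corollary 3.3 proves (a). Since $v(\{1,\dots,k\})\le v(A)$ and $N\ge2$, Lemma 3.2(c) proves (c). ∎

**Proof of Corollary 2.2:** We use the primal-dual argument of Wainwright (2009). Let $\theta\in B$, and let $\tilde\theta$ be the Lasso for the design $X_K$ and the same $\lambda_n$, with associated vector $\tilde S$. For $j\notin K$,

$$x_j'(Y-X_K\tilde\theta)=x_j'(I_n-H_K)u+(\lambda_n/2)\,x_j'X_K(X_K'X_K)^{-1}\tilde S.$$

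Consider the event that $|x_j'(I_n-H_K)u|<\eta\lambda_n/2$ for all $j\notin K$. Its complement has probability at most

$$2k\big(1-\Phi((2\log k)^{1/2})\big)\le(\pi\log k)^{-1/2}.$$

On this event $\tilde\theta$, extended by zeros, satisfies (A.1) with $|S_j|<1$ for $j\notin K$. By strict convexity of the squared norm, all minimizers of (2.1) have the same fitted value. They therefore all vanish outside $K$ and coincide with this extension.

Let $\tilde F$ denote the cdf for the design $X_K$. If $t_j=0$ for $j\notin K$, it follows that

$$\sup_{\theta\in B}|F_{n,\theta}(t)-\tilde F_{n,\theta_K}(t_K)|\le(\pi\log k)^{-1/2}.$$

Choose $\delta'>\delta$ with $\lceil1/(2\delta')\rceil=\lceil1/(2\delta)\rceil$. We have $k\ge|K|$, and the standardized penalty for $X_K$ is at least $\kappa\ge2(2\log|K|)^{1/2}$. If $|K|$ is large in terms of $\delta$, then $(\pi\log k)^{-1/2}\le\delta'-\delta$, and Theorem 2.1(b) applies to $X_K$ with tolerance $\delta'$. Take $t_K$ from that theorem. An error larger than $\delta'$ for $\tilde F_{n,\theta_K}(t_K)$ entails an error larger than $\delta$ for $F_{n,\theta}(t)$. Hence $M_n(\delta,t,B)\ge c(1/(2\delta'))=c(1/(2\delta))$, and (2.2) gives equality. ∎

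**Proof of Theorem 2.3:** (a) Take $\theta^\circ=-n^{-1/2}t$. By (2.6) and Lemma 3.2(a), the numbers $v(D)$ are exactly the elements of $V(t)$. Lemma 3.2(b) gives the lower bound.

For the upper bound let $w_1=\min V(t)$. Let $w_{i+1}$ be the least element of $V(t)$ exceeding $w_i+2\delta$, as long as there is one. This produces at most $N_\delta(V(t))$ points, and the intervals $[w_i,w_i+2\delta]$ cover $V(t)$. Apply Lemma 3.1(b).

(b) If $a>0$, choose $0<a'<a$ with $c(h(a')/(2\delta))=c(h(a)/(2\delta))$. This is possible because $h$ is continuous and increasing, and $c$ is constant on a left neighborhood of each positive point. Theorem 2.1(a), applied with $a'$, shows that $\mu_k(\delta,\kappa_k)\ge c(h(a)/(2\delta))$ for large $k$. For $a=0$ this inequality is trivial.

It remains to prove the matching upper bound for $Q_n=I_k$. If $a=\infty$, it is (2.2). Let $a<\infty$, so that $\kappa=\kappa_k\to0$. By (2.6), each set $V(t)$ lies in an interval of length

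$$d_k=\sup_{z\in\mathbb R^k}\Big[\prod_j\Phi(z_j+\kappa)-\prod_j\Phi(z_j)\Big].$$

We claim that $\limsup_kd_k\le h(a)$. Put $\tau=(2\log k)^{1/2}$. If some $z_j<-\tau$, the expression in brackets is at most $\Phi(\kappa-\tau)$, which tends to zero. Suppose then that all $z_j\ge-\tau$.

The function $G=-\log\Phi$ satisfies $G\ge1-\Phi$. For $y\ge0$ we have $\phi(y)/\Phi(y)\le1$ and $\phi(y)/(1-\Phi(y))\le y+1$. By symmetry, for every real $y$,

$$\frac{|G'(y)|}{G(y)}\le\frac{\phi(y)}{\Phi(y)(1-\Phi(y))}=\frac{\phi(y)}{\Phi(y)}+\frac{\phi(y)}{1-\Phi(y)}\le|y|+2.$$

Integration gives $G(y+\kappa)\ge e^{-b}G(y)$ for $|y|\le\tau$, where $b=\kappa(\tau+\kappa+2)\to a$. With $L=\sum_{j:z_j\le\tau}G(z_j)$, we obtain

$$\prod_j\Phi(z_j+\kappa)\le\exp(-Le^{-b}),\qquad\prod_j\Phi(z_j)\ge e^{-L}-k(1-\Phi(\tau)).$$

The difference of the two products is thus at most $h(b)+k(1-\Phi(\tau))$, which tends to $h(a)$. This proves the claim.

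Let $N=\lfloor h(a)/(2\delta)\rfloor+1$. For large $k$ we have $d_k<2\delta N$, so Lemma 3.1(b) gives $\sup_tM_n(\delta,t,\mathbb R^k)\le1-1/N$. Under the assumptions of (b), $1-1/N=c(h(a)/(2\delta))$. ∎

**Proof of Corollary 2.4:** Here $\kappa=n^{-1/2}\lambda_n$. If $\kappa(2\log k)^{1/2}\ge a>0$ along a subsequence, then Theorem 2.1(a) gives $\sup_tM_n(\delta,t,\mathbb R^k)\ge1/2$ eventually along that subsequence, for every $\delta<h(a)/2$. This proves necessity.

For sufficiency, (A.2) shows that each coordinate of $n^{1/2}(\hat\theta-\theta)$ differs by at most $C\kappa/2$ from the corresponding coordinate of $Z=n^{-1/2}Q_n^{-1}X'u\sim N(0,Q_n^{-1})$. Since $Q_n$ has unit diagonal, each $Z_j$ has variance at least one. For such a centered Gaussian vector, Nazarov's inequality (see Chernozhukov, Chetverikov, and Kato (2017), Theorem 1) states that

$$P(Z\le t+\varepsilon\mathbf 1)-P(Z\le t)\le\varepsilon\big((2\log k)^{1/2}+2\big)$$

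for all $t$ and all $\varepsilon>0$. Consequently

$$\sup_{\theta,t}|F_{n,\theta}(t)-P(Z\le t)|\le(C\kappa/2)\big((2\log k)^{1/2}+2\big)\to0,$$

and the known number $P(Z\le t)$ serves as the estimator. ∎

For the last two proofs we work in the framework of Section 2.3. For $\nu\in[-\infty,\infty]^k$ and $W\sim N(0,Q)$, consider the system

$$QU+(\lambda/2)S=W,\qquad|S_j|\le1,\qquad S_j=\operatorname{sgn}(U_j+\nu_j)\ \text{ if }U_j+\nu_j\ne0. \tag{A.6}$$

It has a unique solution $(U,S)$, because it characterizes the minimizer of the strictly convex and coercive function

$$z'Qz-2z'W+\lambda\sum_{|\nu_j|<\infty}|z_j+\nu_j|+\lambda\sum_{|\nu_j|=\infty}\operatorname{sgn}(\nu_j)z_j.$$

Weak convergence to $U$ is not enough for our purpose, since we evaluate the cdf at a discontinuity point.

**Lemma A.5:** *Let $\nu_n=n^{1/2}\theta_n\to\nu\in[-\infty,\infty]^k$. Suppose that $t\in\mathbb R^k$ and $A$ satisfy $\nu_{n,j}=-t_j$ for all $n$ and all $j\in A$, and $\nu_j\ne-t_j$ for $j\notin A$. Let $v_n(D)$ be given by (3.1) with $\theta^\circ=\theta_n$. Then, for every $D$,*
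$$v_n(D)\to v_\infty(D):=P(U\le t,\ U_j<t_j\text{ for all }j\in D).$$

**Proof:** By (A.1) and (A.2), the vector $U_n=n^{1/2}(\hat\theta-\theta_n)$ and the associated vector $S_n$ solve (A.6) with $(Q,\lambda,\nu,W)$ replaced by $(Q_n,n^{-1/2}\lambda_n,\nu_n,W_n)$, where $W_n\sim N(0,Q_n)$. Realize all systems on one probability space by setting $W_n=Q_n^{1/2}\xi$ and $W=Q^{1/2}\xi$, with $\xi\sim N(0,I_k)$. For each $\xi$, the sequence $(U_n,S_n)$ is bounded and each of its limit points solves (A.6). Hence $(U_n,S_n)\to(U,S)$.

Every index $i$ satisfies $U_i=-\nu_i$ or $|S_i|=1$. If some $j$ satisfies both $U_j=t_j$ and $|S_j|=1$, then at least $k+1$ of the $2k$ entries of $(U,S)$ belong to a fixed finite set. In that case $W$ lies in a finite union of affine subspaces of dimension at most $k-1$. We discard this null event.

If $U_j\ne t_j$, then $U_{n,j}-t_j$ eventually has the sign of $U_j-t_j$. If $U_j=t_j$, then $|S_j|<1$, which forces $U_j=-\nu_j$ and hence $j\in A$. Moreover $|S_{n,j}|<1$ eventually, so that $U_{n,j}=-\nu_{n,j}=t_j$. Thus, almost surely, $U_n-t$ and $U-t$ eventually have the same sign vector. Bounded convergence completes the proof. ∎

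**Proof of Theorem 2.5:** We may assume that $N=\lceil h(a)/(2\delta)\rceil\ge2$. Consider an auxiliary model with $k$ observations, design $k^{1/2}Q^{1/2}$, and penalty $k^{1/2}\lambda$. Its standardized penalty is $\lambda/\max_jq_{jj}^{1/2}$. The proof of Theorem 2.1 supplies $\theta^\circ$, $A$ and $t$ such that $N$ of the numbers $v(D)$ have pairwise distances larger than $2\delta$. With $\nu=k^{1/2}\theta^\circ$, we have $t_j=-\nu_j$ for $j\in A$ and $t_j>-\nu_j$ otherwise.

The scaled error in the auxiliary model solves (A.6), so $v(D)=v_\infty(D)$. Apply Lemma A.5 with $\theta_n=n^{-1/2}\nu$. For large $n$, the corresponding $N$ numbers $v_n(D)$ also have pairwise distances larger than $2\delta$. Lemma 3.2(b) gives (2.4) for every $\rho>\|\nu\|$. The last assertion follows from (2.2). ∎

**Proof of Theorem 2.6:** Set $\theta_{n,j}=-n^{-1/2}t_j$ for $j\in I$ and $\theta_{n,j}=\theta_j^*$ otherwise. Then $\theta_n$ is an interior point of $B_n$. Lemma A.5 applies with $A=I$, and its limit $U$ is the minimizer of (2.8).

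To see that $J_0>0$, fix $j\in I$. Consider the vectors $Qz+(\lambda/2)s$ for which

- $z_j=t_j$ and $-1<s_j<1$;
- $z_i<t_i$ for all $i\ne j$;
- $s_i=-1$ for $i\in I\setminus\{j\}$, and $s_i=\operatorname{sgn}(\theta_i^*)$ for $i\notin I$.

If $W$ is such a vector, then $U=z$ by (A.6). These vectors form the image of a nonempty open subset of $\mathbb R^k$ under an affine map. Its linear part is $Q$ with the $j$-th column replaced by $\lambda/2$ times the $j$-th unit vector. The determinant is $\lambda/2$ times a principal minor of $Q$, and is therefore positive. The image is thus open and has positive probability, which proves $J_0>0$.

For $D\subset I$ and $j\in I\setminus D$,

$$v_\infty(D)-v_\infty(D\cup\{j\})=P(U\le t,\ U_j=t_j,\ U_i<t_i\text{ for }i\in D)\ge J_0.$$

Adding the elements of $I$ one at a time gives $m+1$ values with successive gaps of at least $J_0$. The extreme ones differ by $v_\infty(\emptyset)-v_\infty(I)=J$, so $J\ge mJ_0$. Lemma A.5 and Lemma 3.2(b), applied to the two extreme values or to all $m+1$ values, prove (b).

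For (a) we argue as in the proof of Lemma 3.1 of LP. By Lemma 3.2(a), $B_n$ contains two parameters whose values of $F_{n,\theta}(t)$ differ by at least $J-o(1)$. One of them, say $\vartheta_n$, satisfies

$$|F_{n,\vartheta_n}(t)-F_{n,\theta^*}(t)|\ge J/2-o(1).$$

Since $\|X(\vartheta_n-\theta^*)\|$ is bounded, $P_{n,\vartheta_n}$ is contiguous with respect to $P_{n,\theta^*}$. Hence $\hat F_n(t)-F_{n,\theta^*}(t)\to0$ in $P_{n,\vartheta_n}$-probability, and (a) follows.

In the situation of (c), the factors in (2.6) with $j\notin I$ are constant on $B_n$ for large $n$. The product of the remaining factors depends only on the number of $j\in I$ with $e_j=1$. So $F_{n,\theta}(t)$ takes at most $m+1$ values on $B_n$, and Lemma 3.1(b) applies. ∎

## Appendix B: Proofs for Section 3

**Proof of Lemma 3.1:** (a) Adjoining the randomization to the sample does not increase total variation distances. The events $\{d(\hat\varphi,\varphi(\beta_i))\le\delta\}$ are disjoint, so for some $i$ this event has $P_{\beta_0}$-probability at most $1/N$. Its $P_{\beta_i}$-probability is then at most $1/N+\|P_{\beta_i}-P_{\beta_0}\|_{TV}$.

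(b) Report one of the $N$ centers, chosen uniformly at random. ∎

**Proof of Lemma 3.2:** (a) For $\theta=\theta^\circ-\varepsilon\mathbf 1_D$ we have

$$F_{n,\theta}(t)=P_{n,\theta}(U_n\le t-n^{1/2}\varepsilon\mathbf 1_D).$$

Replacing $P_{n,\theta}$ by $P_{n,\theta^\circ}$ changes the right-hand side by $o(1)$ as $\varepsilon\downarrow0$. The events increase to the event in (3.1).

(b) Let $D_1,\dots,D_N$ be the sets in question. For small $\varepsilon$, the parameters $\theta^\circ-\varepsilon\mathbf 1_{D_i}$ lie in $B$, and by (a) their values of $F_{n,\theta}(t)$ have pairwise distances larger than $2\delta$. Apply Lemma 3.1(a) with $\beta_0=\theta^\circ$, and let $\varepsilon\downarrow0$.

(c) Fix $N$, and put $\theta^{(i)}=\theta^\circ-i\varepsilon\mathbf 1$ and $t^{(i)}=t+n^{1/2}i\varepsilon\mathbf 1$ for $1\le i\le N$. Then

$$F_{n,\theta^{(l)}}(t^{(i)})=P_{n,\theta^{(l)}}\big(U_n\le t-n^{1/2}(l-i)\varepsilon\mathbf 1\big).$$

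As $\varepsilon\downarrow0$, this tends to $v(\emptyset)$ if $l=i$, and to $v(\{1,\dots,k\})$ if $l>i$. For small $\varepsilon$, the $N$ cdfs therefore have pairwise distances larger than $2\delta$ in the supremum norm. Lemma 3.1(a) and $\varepsilon\downarrow0$ give $M_n^*(\delta,B)\ge1-1/N$. Since $N$ was arbitrary, the claim follows. ∎

**Proof of Corollary 3.3:** Remove the elements of $A$ one at a time. The corresponding values of $v$ increase from $v(A)$ to $v(\emptyset)$. Removing $j$ increases $v$ by at most $P_{n,\theta^\circ}(U_{n,j}=t_j)\le p$.

Put $w_1=v(A)$. Suppose that $i<N$ and that $w_i\le w_1+(i-1)(2\delta+p)$ has been chosen from this sequence. By assumption $w_i+2\delta<v(\emptyset)$, so the sequence has a first element $w_{i+1}$ exceeding $w_i+2\delta$. It satisfies $w_{i+1}\le w_i+2\delta+p$. Induction yields $w_1,\dots,w_N$ with successive gaps larger than $2\delta$. Lemma 3.2(b) gives the last assertion. ∎

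## References

Bellec, P.C., and C.-H. Zhang (2021): "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 49, 1864–1903. arXiv:1811.04121.

Borell, C. (1975): "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, 30, 207–216.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017): "Detailed proof of Nazarov's inequality," arXiv:1711.10696.

Choudhury, M., and D. Das (2026): "High dimensional Gaussian and bootstrap approximations in generalized linear models," arXiv:2601.09925.

Esposito, A.R. (2026): "Minimax quantile bounds via information measures," arXiv:2608.20857.

Ewald, K., and U. Schneider (2020): "On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions," *Electron. J. Statist.*, 14, 944–969.

Guntuboyina, A. (2011): "Lower bounds for the minimax risk using $f$-divergences, and applications," *IEEE Trans. Inform. Theory*, 57, 2386–2399.

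Knight, K., and W. Fu (2000): "Asymptotics for Lasso-type estimators," *Ann. Statist.*, 28, 1356–1378.

Leeb, H., and B.M. Pötscher (2002): "Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results," Working Paper 0301, Department of Economics, University of Vienna. Published in *Econometric Theory*, 22 (2006), 69–97. Our numbering refers to the working paper.

Miranda, C. (1940): "Un'osservazione su un teorema di Brouwer," *Boll. Un. Mat. Ital.* (2), 3, 5–7.

Pötscher, B.M., and H. Leeb (2009): "On the distribution of penalized maximum likelihood estimators: The LASSO, SCAD, and thresholding," *J. Multivariate Anal.*, 100, 2065–2082.

Pötscher, B.M., and U. Schneider (2009): "On the distribution of the adaptive LASSO estimator," *J. Statist. Plann. Inference*, 139, 2775–2790.

Pötscher, B.M., and U. Schneider (2011): "Distributional results for thresholding estimators in high-dimensional Gaussian regression models," *Electron. J. Statist.*, 5, 1876–1934.

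Sudakov, V.N., and B.S. Tsirelson (1978): "Extremal properties of half-spaces for spherically invariant measures," *J. Soviet Math.*, 9, 9–18.

Tibshirani, R. (1996): "Regression shrinkage and selection via the lasso," *J. Roy. Statist. Soc. Ser. B*, 58, 267–288.

Wainwright, M.J. (2009): "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inform. Theory*, 55, 2183–2202.

Zhao, P., and B. Yu (2006): "On model selection consistency of Lasso," *J. Mach. Learn. Res.*, 7, 2541–2563.

Zou, H., T. Hastie, and R. Tibshirani (2007): "On the 'degrees of freedom' of the lasso," *Ann. Statist.*, 35, 2173–2192.
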